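# Finite Identification of Causal Effects in a Sub-Population with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The s-ID problem asks whether the observational distribution of a sub-population determines a causal effect in that sub-population. The algorithm of Abouei, Mokhtarian, Kiyavash, and Grossglauser [AMKG24] fails when it meets an s-Hedge. We show that beyond this point lies a regime that the classical ID problem does not have: an effect can be non-identifiable although **every** positive distribution on finite domains is compatible with only **finitely many** of its values. We give a polynomial-time graphical condition that guarantees finiteness, with no restriction on the latent variables, and an algorithm that returns a finite list containing the effect. We then show that such lists cannot be made short. In one graph with thirteen observed variables, the possible sets of compatible values are exactly the non-empty finite subsets of $(0,1)$. In one with fourteen, the worst-case number of values is $2^{\Theta(\kappa)}$ for a probability table with $\kappa$ cells.

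## 1 Introduction

Data are often collected only from units that pass a selection step, recorded by $S=1$. The s-ID problem [AMK24] is to determine $P_{\mathbf X}(\mathbf Y\mid S=1)$ from $P(\mathbf V\mid S=1)$ and the causal graph. For graphs with latent variables, [AMKG24] give a sound algorithm. Apart from a necessary separation condition, its only obstruction is the s-Hedge, a counterpart of the Hedge of the ID problem.

**What an Obstruction Leaves Open.** A Hedge leaves a continuum of values of the effect for some distribution. One might expect the same of an s-Hedge. We show that a class of s-Hedges, which we call *thin*, never does. Some of them nevertheless prevent identification (Table 1).

*Table 1: Number of values of an effect that are compatible with a positive distribution. The s-ID rows assume the separation condition (1).*

| Problem | Obstruction | Compatible values |
|---|---|---|
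| ID | none | one [SP06, HV06] |
| ID | Hedge | a continuum for some distribution (Proposition 6.4) |
| s-ID | none | one [AMKG24] |
| s-ID | thin s-Hedges | **always finitely many, possibly exponentially many** (Theorems 5.1 and 6.2) |
| s-ID | other s-Hedges | possibly a continuum (Appendix A) |

**Related Work.** The closest earlier work is by Evans and Didelez [ED15]. They use constraints on a population margin to undo selection for generic discrete distributions with suitable domain sizes. Generically finite ambiguity also occurs when a latent variable has a known number of states [ARSV15] and in linear models [FDD12]. Our finiteness result holds for all positive distributions and all finite domain sizes, with arbitrary latent variables and mechanisms. Lists of effects also arise when the graph is only partly known [GP21], whereas here it is known. Chen and Mooij [CM26] give a complete algorithm under selection for partial ancestral graphs. Its failure certifies non-identifiability in some represented graph, and does not describe the ambiguity in a given one.

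**Example 1.** The graph $\mathcal G^\star$ has an outcome $Y$ and three variables $Z_1,Z_2,Z_3$, each with an edge into $S$. For each pair $i<j$ it has three more variables, with edges

$$L_{ij}\to X_{ij}\leftarrow W_{ij},\qquad X_{ij}\to Y,\qquad Y\leftrightarrow L_{ij}\leftrightarrow Z_i\leftrightarrow W_{ij}\leftrightarrow Z_j\leftrightarrow X_{ij}.$$

The treatment is $\mathbf X=\{X_{12},X_{13},X_{23}\}$. Let $Z_j\in\{\pm1\}$, and let the other variables take values in $\{0,1\}$. Suppose that in the sub-population the twelve variables other than $Y$ are independent and uniform. Given these, $Y=1$ has probability

$$\frac12+\frac{z_1+z_2+z_3-4z_1z_2z_3}{40}\quad\text{if }\mathbf x=\mathbf 0,\qquad\text{and}\quad\frac12\quad\text{otherwise.}$$

We prove in Appendix C that $P_{\mathbf x}(Y=1\mid S=1)=1/2$ for $\mathbf x\ne\mathbf 0$, while $P_{\mathbf 0}(Y=1\mid S=1)$ has exactly two compatible values, $19/40$ and $21/40$. The data determine the size of the risk difference but not its sign.

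The explanation is that the effect is a function of the unknown population distributions of $Z_1,Z_2,Z_3$, and this function stays correct if any one of the three is replaced by a wrong distribution. The truth is therefore a stationary point. A rational function has finitely many stationary values, but it can have more than one.

The paper makes three contributions.

- We define thin s-Hedges and prove that they leave finitely many values (Theorem 5.1). A list of candidates can be estimated at the parametric rate (Theorem 5.2).
- We prove that every non-empty finite subset of $(0,1)$ occurs in $\mathcal G^\star$ (Theorem 6.1). We also prove a lower bound on the list size that matches the upper bound up to a constant in the exponent (Theorem 6.2).
- We show that the phenomenon needs selection (Proposition 6.4).

**Organization.** Sections 2 and 3 fix notation and recall the results we use. Section 4 introduces the new graphical notions. Sections 5 and 6 give the upper and lower bounds. The proofs are in the appendix.

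## 2 Preliminaries

**Graph Definitions.** Let $\mathcal G^s$ be an acyclic directed mixed graph (ADMG) over $\mathbf V\cup\{S\}$ in which $S$ has no children. We write $\mathcal G^s[\mathbf T]$ for the subgraph induced by $\mathbf T$. Its *c-components* are its connected components under bidirected edges. The descendants of $V$ in $\mathcal G^s[\mathbf T]$, including $V$, form the set $De_{\mathbf T}(V)$.

Let $\mathbf A$ be the set of ancestors of $S$, including $S$. For $\mathbf T\subseteq\mathbf V$, put $\mathbf T_{\rm as}=\mathbf T\cap\mathbf A$ and $\mathbf T_{\rm ns}=\mathbf T\setminus\mathbf A$.

**SCM.** In a structural causal model (SCM) with graph $\mathcal G^s$, each variable is a function of its parents and of mutually independent exogenous variables. Two variables may share an exogenous variable only if a bidirected edge joins them. Exogenous domains are arbitrary, and observed domains are finite. We write $n=|\mathbf V|$, and $\kappa$ for the number of joint values of $\mathbf V$.

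**Intervention.** We write $P^s(\cdot)=P(\cdot\mid S=1)$ and $P^s_{\mathbf X}(\cdot)=P_{\mathbf X}(\cdot\mid S=1)$. For $\mathbf T\subseteq\mathbf V\cup\{S\}$, $Q[\mathbf T]$ is the distribution of $\mathbf T$ after intervening on all other variables. We evaluate it at $S=1$ and regard it as an array indexed by the joint values of $\mathbf V$.

**Problem Setup.** As in [AMKG24], we assume $P^s(\mathbf V)>0$. Fix disjoint $\mathbf X,\mathbf Y\subseteq\mathbf V$. For a positive distribution $P$, the *identified set* $\mathcal I(P)$ consists of the tables $P^s_{\mathbf X}(\mathbf Y)$ of all SCMs with graph $\mathcal G^s$ and $P^s(\mathbf V)=P$.

## 3 s-ID, s-component, and s-Hedge

This section summarizes what we need from [AMKG24]. An effect is *s-ID* if $|\mathcal I(P)|\le1$ for every positive $P$.

For $\mathbf H\subseteq\mathbf V_{\rm ns}$, let $Q^s[\mathbf H]=P_{\mathbf V_{\rm ns}\setminus\mathbf H}(\mathbf H\mid\mathbf V_{\rm as},S=1)$. The *s-components* of $\mathbf H$ are its non-empty intersections with the c-components of $\mathcal G^s[\mathbf H\cup\mathbf A]$. A set $\mathbf H\supsetneq\mathbf C$ is an *s-Hedge* for $\mathbf C$ if each of $\mathbf C$ and $\mathbf H$ is a single s-component and every vertex of $\mathbf H$ is an ancestor of $\mathbf C$ in $\mathcal G^s[\mathbf H]$.

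Let $\mathbf D$ be the set of ancestors of $\mathbf Y_{\rm ns}$ in $\mathcal G^s[\mathbf V_{\rm ns}\setminus\mathbf X_{\rm ns}]$, and let $\mathbf D_1,\dots,\mathbf D_k$ be its s-components.

**Theorem 3.1** ([AMKG24, Section 5]). *Suppose that the m-separation*

$$(\mathbf X_{\rm as}\perp\!\!\!\perp\mathbf Y\mid\mathbf X_{\rm ns},S)\tag{1}$$

*holds after deleting the directed edges out of $\mathbf X_{\rm as}$ and all edges into $\mathbf X_{\rm ns}$. Then*

$$P^s_{\mathbf X}(\mathbf Y)=\sum_{\mathbf V_{\rm as}\setminus(\mathbf X\cup\mathbf Y)}P^s(\mathbf V_{\rm as}\setminus\mathbf X\mid\mathbf X_{\rm as})\sum_{\mathbf D\setminus\mathbf Y}\ \prod_{i=1}^kQ^s[\mathbf D_i].\tag{2}$$

*For each $i$, the subroutine sID-Single ends at a set $\mathbf H_i$ that depends only on the graph and the query. It expresses $Q^s[\mathbf H_i]$ through sums, products, and quotients of entries of $P^s(\mathbf V)$. Either $\mathbf H_i=\mathbf D_i$, or $\mathbf H_i$ is an s-Hedge for $\mathbf D_i$ and the algorithm fails.*

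**Example 2.** In $\mathcal G^\star$ we have $\mathbf X_{\rm as}=\varnothing$, so (1) holds. Here $\mathbf D=\{Y\}$, and the algorithm fails at the s-Hedge $\mathbf H_1=\mathbf V_{\rm ns}$.

## 4 Finite s-ID, Free Block, and Thin s-Hedge

**Definition 4.1** (Finite s-ID). An effect is *finitely s-ID* if $\mathcal I(P)$ is finite for every choice of finite observed domains and every positive $P$.

In the rest of this section, $\mathbf H$ is an s-Hedge for $\mathbf C$.

**Definition 4.2** (Free block). A *block* is a c-component of $\mathcal G^s[\mathbf A]$. It is *attached* if a bidirected edge joins it to $\mathbf H$. An attached block is *free* if

- it does not contain $S$,
- no bidirected edge joins it to $\mathbf C$, and
- it has no child in $\mathbf H$ or in another attached block.

We denote the free blocks by $\mathbf B_1,\dots,\mathbf B_m$, their union by $\mathbf Z$, and the union of the other attached blocks by $\mathbf O$.

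The definition of an s-component lets a bidirected path use all blocks at once. The next definition lets it use only one free block.

**Definition 4.3** (Thin s-Hedge). Let $\mathbf C\subseteq\mathbf T\subseteq\mathbf H$. A vertex $V\in\mathbf T\setminus\mathbf C$ is *removable from* $\mathbf T$ if, for every $j$, the c-component of $V$ in $\mathcal G^s[\mathbf T\cup\mathbf O\cup\mathbf B_j]$ meets $De_{\mathbf T}(V)$ only in $V$. The s-Hedge is *thin* if $m\ge1$ and $\mathbf H$ can be reduced to $\mathbf C$ by deleting one removable vertex at a time.

A removable vertex stays removable when others are deleted, because c-components and descendant sets only shrink. Greedy deletion therefore decides thinness in polynomial time.

**Example 3.** In $\mathcal G^\star$, the free blocks are the three sets $\{Z_j\}$, and $\mathbf O=\varnothing$. The only bidirected neighbor of $X_{13}$ or $X_{23}$ is $Z_3$. Without $Z_1$ and $Z_2$, the c-component of $Z_3$ is $\{Z_3,W_{13},X_{13},W_{23},X_{23}\}$, which misses $Y$. So we delete $X_{13}$ and $X_{23}$, and then their four parents, which have become childless.

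Without $Z_1$ and $Z_3$, the c-component of $Z_2$ is now $\{Z_2,W_{12},X_{12}\}$. So we delete $X_{12}$ and then its parents. The s-Hedge is thin.

We now attach a rational map to a thin s-Hedge. Let $\Delta$ be the open polytope of tuples $p=(p_1,\dots,p_m)$, where $p_j$ is a positive conditional distribution of $\mathbf B_j$ given $\mathbf V_{\rm as}\setminus\mathbf Z$. Along a fixed deletion order, define

$$\Phi_{\mathbf H}(p)=\sum_{\mathbf Z}Q^s[\mathbf H]\prod_{j}p_j,\qquad
\Phi_{\mathbf T\setminus V}=\Phi_{\mathbf T}\,\frac{\sum_{De_{\mathbf T}(V)}\Phi_{\mathbf T}}{\sum_{De_{\mathbf T}(V)\setminus V}\Phi_{\mathbf T}}.\tag{3}$$

The second formula is the fixing operation of [RERS23]. The final map $\Phi=\Phi_{\mathbf C}$ depends on the SCM only through $Q^s[\mathbf H]$. A *stationary value* of $\Phi$ is an array $\Phi(p)$ at a point $p\in\Delta$ where the derivative of every entry vanishes.

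**Lemma 4.4.** *Let $\mathbf H$ be a thin s-Hedge for $\mathbf C$. In every SCM, the tuple $q=(Q[\mathbf B_1],\dots,Q[\mathbf B_m])$ lies in $\Delta$. If $p\in\Delta$ differs from $q$ in at most one block, then $\Phi(p)=Q^s[\mathbf C]$. In particular, $Q^s[\mathbf C]$ is a stationary value of $\Phi$.*

The last step is the familiar passage from multiple robustness to Neyman orthogonality [CCD+18]. We apply it to nuisance parameters that the data need not determine.

**Lemma 4.5.** *The map $\Phi$ has at most $2^{5n\kappa}$ stationary values.*

## 5 Main Results

**Theorem 5.1.** *Suppose that (1) holds and that each $\mathbf H_i$ either equals $\mathbf D_i$ or is a thin s-Hedge for $\mathbf D_i$. Then $P^s_{\mathbf X}(\mathbf Y)$ is finitely s-ID, and $|\mathcal I(P)|\le2^{5n^2\kappa}$ for every positive $P$.*

**Algorithm for Finite s-ID.** The following procedure returns a finite list containing $\mathcal I(P)$ whenever Theorem 5.1 applies.

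> **Algorithm 1**
> 1. If (1) does not hold, return FAIL.
> 2. For each $i$, compute $\mathbf H_i$ and $Q^s[\mathbf H_i]$ with sID-Single.
> 3. If $\mathbf H_i=\mathbf D_i$, put $\mathcal L_i=\{Q^s[\mathbf D_i]\}$. If $\mathbf H_i$ is thin, let $\mathcal L_i$ be the set of stationary values of its map $\Phi$. Otherwise, return FAIL.
> 4. Return the values of (2) over all choices of one array from each $\mathcal L_i$.

Whether it fails is decided from the graph in polynomial time. The stationary values can be computed by real quantifier elimination. The list may contain values that no SCM attains.

Finiteness is stable under errors in the input.

**Theorem 5.2.** *Under the hypotheses of Theorem 5.1, fix the observed domains and $b>0$. There are constants $\ell$ and $c$ with the following property. For every distribution $\hat P\ge b$ and every $\delta>0$, there is a list of at most $\ell$ tables such that every SCM with $P^s(\mathbf V)\ge b$ and $\|P^s(\mathbf V)-\hat P\|_\infty\le\delta$ has its effect within $c\delta$ of a listed table.*

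By Hoeffding's inequality, the empirical distribution of $N$ samples has error at most $\sqrt{\log(2\kappa/\alpha)/(2N)}$ with probability at least $1-\alpha$. Each $P^s_{\mathbf x}(\mathbf y)$ therefore has a confidence set of total length $O(N^{-1/2})$, uniformly over SCMs with $P^s(\mathbf V)\ge2b$. This holds even when the effect is not identifiable.

**Remark 5.3.** Ambiguity needs at least three free blocks. If $m=2$ and two SCMs with the same $P^s(\mathbf V)$ have tuples $q$ and $q'$, then Lemma 4.4 shows that $\Phi(q_1,q_2')$ equals $Q^s[\mathbf C]$ in both. If $m=1$, then $\Phi$ is constant.

As a by-product, the effect of $X_{12}$ on $Y$ is s-ID in the subgraph of $\mathcal G^\star$ on $\{Y,L_{12},W_{12},X_{12},Z_1,Z_2,S\}$, despite an s-Hedge. This is contrary to the completeness conjecture of [AMKG24]. The effect there equals the population effect, so the example also bears on the completeness result for s-Recoverability in [CTB19], which we do not use. Our argument depends on the assumption $P^s(\mathbf V)>0$.

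## 6 Lower Bounds

We first determine which identified sets occur in the graph of Example 1.

**Theorem 6.1.** *A set $\Theta\subseteq(0,1)$ is the set of compatible values of $P^s_{\mathbf 0}(Y=1)$ for some positive sub-population distribution of $\mathcal G^\star$ on finite domains if and only if $\Theta$ is finite and non-empty.*

For instance, the identified set can be $\{0.01,0.99\}$. Sharp upper and lower bounds then say almost nothing, although only two values are possible.

Next we show that the exponential dependence on $\kappa$ in Theorem 5.1 is necessary for any method whose output must contain the true effect.

**Theorem 6.2.** *The following graphs exist and satisfy the hypotheses of Theorem 5.1.*

1. *A graph with fourteen observed variables in which, for every $t\ge1$, some positive $P$ with $\kappa=2^{13}t$ cells has $|\mathcal I(P)|\ge2^t$.*
2. *For every $n\ge13$, a graph with $n$ binary observed variables in which some positive $P$ has $|\mathcal I(P)|\ge2^{2^{n-13}}$.*

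Thus the worst-case list size is $2^{\Theta(\kappa)}$ in the first graph. Over all graphs with $n$ binary variables that satisfy our condition, it is $2^{2^{n+O(\log n)}}$.

**Remark 6.3.** In each construction, the competing SCMs can be given the same $P(S=1)$. Knowing the size of the sub-population therefore does not help. Finite domains are needed in Theorem 5.1, since one countably infinite covariate can produce an interval (see the proof of Theorem 6.2).

Finally, without selection, an effect that always has finitely many values has only one.

**Proposition 6.4.** *If $P_{\mathbf X}(\mathbf Y)$ is not ID in an ADMG, then some positive $P(\mathbf V)$ on finite domains is compatible with a continuum of values of $P_{\mathbf X}(\mathbf Y)$.*

## 7 Conclusion

In a sub-population, an effect can fail to be identifiable and still be determined up to a finite list by every positive distribution. The algorithm of [AMKG24] extends to thin s-Hedges if it may return such a list, and our bound on the length of the list has the optimal exponential order in $\kappa$. We have proved only that thinness is sufficient. A complete graphical characterization of finitely s-ID effects remains open.

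# Appendix

Appendix A gives an s-Hedge that leaves an interval. Appendix B collects auxiliary lemmas, and Appendix C proves the results of the main text.

## A Additional Example

Take the graph with edges $L\to X\to Y$, $Z\to S$, and $Y\leftrightarrow L\leftrightarrow Z\leftrightarrow X$. The effect of $X$ on $Y$ is ID in the population, by adjustment for $L$. The s-Hedge $\{L,X,Y\}$ is not thin.

Put independent uniform bits $U_0,U_1,U_2$ on the bidirected edges, in order. Let $L=U_0\oplus U_1$, $X=L\oplus U_2$, and $\chi=(-1)^{U_1\oplus U_2}$. These three variables are independent and uniform.

For $u\in(-1,1)$, generate $Z\in\{\pm1\}$ from $\chi$ so that $\mathbb E Z=u$ and $\mathbb E[\chi\mid Z]=(Z-u)/2$. This is consistent with $\chi$ being uniform. Let $Y=1$ with probability $\frac12+\frac u8+\frac14(-1)^{X\oplus U_0}$, and choose $S$ so that $Z$ is uniform given $S=1$.

Without intervention, $(-1)^{X\oplus U_0}=\chi$. So for every $u$, the triple $(L,X,Z)$ is uniform under $P^s$ and $P^s(Y=1\mid L,X,Z)=\frac12+\frac Z8$. However, $P^s_x(Y=1)=\frac12+\frac u8$ ranges over an interval.

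## B Technical Preliminaries

Every entry of every $Q[\mathbf T]$ is at least the corresponding entry of $P(\mathbf V,S=1)$, and is therefore positive. We use the following known facts.

**Lemma B.1** ([TP03] for (a)–(c); [AMKG24, Lemmas B.4 and 4.4] for (d)).

- (a) *$Q[\mathbf T]$ depends only on the values of $\mathbf T$ and its parents.*
- (b) *If no bidirected edge joins the disjoint sets $\mathbf T$ and $\mathbf T'$, then $Q[\mathbf T\cup\mathbf T']=Q[\mathbf T]Q[\mathbf T']$.*
- (c) *If $\mathbf T'$ is ancestral in $\mathcal G^s[\mathbf T]$ and $S\notin\mathbf T\setminus\mathbf T'$, then $Q[\mathbf T']=\sum_{\mathbf T\setminus\mathbf T'}Q[\mathbf T]$.*
- (d) *For $\mathbf T\subseteq\mathbf V_{\rm ns}$, we have $Q^s[\mathbf T]=Q[\mathbf T\cup\mathbf A]/Q[\mathbf A]$, and (c) holds with $Q^s$ in place of $Q$.*

**Lemma B.2.** *Let $\Phi$ be a vector-valued map on an open subset of $\mathbb R^r$. Suppose it is computed by any number of affine operations and $s$ multiplications or divisions, with no divisor vanishing on the domain. Then $\Phi$ has at most $2^{r+2s}$ stationary values.*

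*Proof.* Any finite set of distinct vectors is separated by some linear functional, so we may assume that $\Phi$ is scalar.

Let $y_1,\dots,y_s$ be the results of the multiplications and divisions. Step $i$ is described by an equation $e_i=0$, where $e_i=y_i-a_ib_i$ or $e_i=y_ib_i-a_i$, and $a_i,b_i$ are affine in $p,y_1,\dots,y_{i-1}$. The output is an affine function $h(p,y)$. Put

$$\Lambda(p,y,\lambda)=h+\sum_i\lambda_ie_i .$$

Let $p$ be stationary, and let $y=y(p)$. The matrix $\partial e/\partial y$ is triangular with non-zero diagonal, so some $\lambda$ makes $\partial_y\Lambda=0$. Differentiating the identity $\Phi(p')=\Lambda(p',y(p'),\lambda)$ at $p$ gives $\partial_p\Lambda=0$. Also $\partial_\lambda\Lambda=e=0$. Hence $\Phi(p)$ is a critical value of $\Lambda$.

The complex critical locus of $\Lambda$ is defined by $r+2s$ equations of degree at most two. Bézout's inequality [Hei83] bounds the number of irreducible components by the product of the degrees, hence by $2^{r+2s}$. The smooth points of a component form a connected dense subset on which $d\Lambda=0$. So $\Lambda$ is constant on each component. ∎

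The next two lemmas concern $\mathcal G^\star$. Let $Z_j$ take values in a finite set $\Omega_j$, let $L_{ij},W_{ij},X_{ij}$ take values in $\mathbb Z_K$, and let $Y$ be binary.

For $f:\Omega_1\times\Omega_2\times\Omega_3\to(0,1)$, let $P_f$ be the following positive distribution. The variables other than $Y$ are independent and uniform. Given them, $Y=1$ has probability $f(z)$ if $\mathbf x=\mathbf 0$, and $1/2$ otherwise. We extend $f$ trilinearly:

$$f(p_1,p_2,p_3)=\sum_zf(z)\,p_1(z_1)p_2(z_2)p_3(z_3).$$

**Lemma B.3.** *Consider an SCM with graph $\mathcal G^\star$ and $P^s(\mathbf V)=P_f$. Let $q_j$ be the population distribution of $Z_j$. Then $P^s_{\mathbf x}(Y=1)=1/2$ for $\mathbf x\ne\mathbf 0$. For all positive distributions $p_1,p_2,p_3$,*

$$P^s_{\mathbf 0}(Y=1)=f(p_1,q_2,q_3)=f(q_1,p_2,q_3)=f(q_1,q_2,p_3).$$

*Proof.* Let $\beta_p(y\mid\mathbf x)$ be the Bernoulli distribution with parameter $f(p)$ if $\mathbf x=\mathbf 0$, and $1/2$ otherwise. We claim that $\Phi_{\mathbf T}(p)=K^{1-|\mathbf T|}\beta_p$ along the deletion order of Example 3.

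This holds for $\mathbf T=\mathbf V_{\rm ns}$. When an $X_{ij}$ is deleted, both sums in (3) run over $Y$, so their ratio is $K$. When an $L_{ij}$ or $W_{ij}$ is deleted, $\Phi_{\mathbf T}$ does not depend on its value, so the ratio is again $K$. Thus $\Phi(p)=\beta_p$.

By Lemma 4.4, $Q^s[Y]=\beta_p$ whenever $p$ differs from $q$ in at most one block. This array does not depend on $z$, so by (2) it equals $P^s_{\mathbf X}(Y)$. ∎

For the converse direction, consider six elements $E_{ij}\in\mathbb Z_K$, indexed by ordered pairs $i\ne j$. Put

$$E_i=(E_{ij})_{j\ne i}\in\mathbb Z_K^2,\qquad \Gamma=(E_{ij}+E_{ji})_{i<j}\in\mathbb Z_K^3 .$$

**Lemma B.4.** *Let $q_j$ be a positive distribution on $\Omega_j$, let $\mu_{j,z}$ for $z\in\Omega_j$ be distributions on $\mathbb Z_K^2$, and let $g:\mathbb Z_K^3\to[0,1]$. Suppose that*

1. *$\sum_zq_j(z)\mu_{j,z}$ is uniform for each $j$;*
2. *$\mathbb E\,g(\Gamma)=f(z_1,z_2,z_3)$ whenever the $E_j\sim\mu_{j,z_j}$ are independent.*

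*Then some SCM with graph $\mathcal G^\star$ has $P^s(\mathbf V)=P_f$, and its value of $P^s_{\mathbf 0}(Y=1)$ is the uniform average $\bar g$ of $g$.*

*Proof.* For each $i<j$, put independent uniform variables $U^{ij}_0,\dots,U^{ij}_4\in\mathbb Z_K$ on the five edges of the bidirected path from $Y$ to $X_{ij}$, in order. Omitting superscripts, set

$$L_{ij}=U_0+U_1,\qquad W_{ij}=U_2+U_3,\qquad X_{ij}=L_{ij}+W_{ij}+U_4,$$
$$E_{ij}=U_1+U_2,\qquad E_{ji}=U_3+U_4 .$$

These five quantities determine $U_4,U_3,U_2,U_1,U_0$ in turn. Hence all fifteen of them are independent and uniform. Moreover, $X_{ij}-U_0^{ij}=\Gamma_{ij}$.

The pair $E_j$ is a function of the exogenous parents of $Z_j$. Given $E_j=e$, let $Z_j=z$ with probability $K^2q_j(z)\mu_{j,z}(e)$. By condition 1, this is a distribution. It gives $Z_j\sim q_j$, and $E_j\sim\mu_{j,z}$ given $Z_j=z$.

Let $Y=1$ with probability $g\big((X_{ij}-U_0^{ij})_{i<j}\big)$ if $\mathbf X=\mathbf 0$, and with probability $1/2$ otherwise. Let $S=1$ with probability $c_0/\prod_jq_j(Z_j)$, for any sufficiently small $c_0>0$.

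Given $S=1$, the variables other than $Y$ are independent and uniform. By condition 2, $P^s(\mathbf V)=P_f$.

After the intervention $\mathbf X=\mathbf 0$, the variable $Y$ depends only on the three $U_0^{ij}$ and on its own noise. These are independent of $S$, and the $U_0^{ij}$ are uniform. Hence $P^s_{\mathbf 0}(Y=1)=\bar g$. ∎

In this SCM, $P(S=1)=c_0\prod_j|\Omega_j|$, which does not depend on $q$.

## C Proofs of Main Results

### Proof of Lemma 4.4

Write $q_j=Q[\mathbf B_j]$. The parents of $\mathbf B_j$ lie in $\mathbf V_{\rm as}$, and none of them lies in another free block. So $q\in\Delta$ by Lemma B.1(a).

For $\mathbf T\subseteq\mathbf H$, the unattached blocks cancel in Lemma B.1(d), which leaves

$$Q^s[\mathbf T]=\frac{Q[\mathbf T\cup\mathbf O\cup\mathbf Z]}{Q[\mathbf O]\prod_lq_l}.\tag{4}$$

Let $p$ agree with $q$ outside block $j$, and put $\rho=p_j/q_j$. For $\mathbf T\subseteq\mathbf H$, define

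$$\Psi_{\mathbf T}=\sum_{\mathbf Z}Q^s[\mathbf T]\prod_lp_l .$$

A free block has no child in $\mathbf H$, in $\mathbf O$, or in another free block. So $Q[\mathbf O]$ does not depend on $\mathbf Z$, and Lemma B.1(c) lets us sum out every $\mathbf B_l$ with $l\ne j$:

$$\Psi_{\mathbf T}=\frac1{Q[\mathbf O]}\sum_{\mathbf B_j}\rho\,Q[\mathbf T\cup\mathbf O\cup\mathbf B_j].\tag{5}$$

We show by induction along the deletion order that $\Phi_{\mathbf T}(p)=\Psi_{\mathbf T}$. For $\mathbf T=\mathbf H$, this is the definition.

Let $V$ be removable from $\mathbf T$, and put $\mathbf N=(\mathbf T\setminus De_{\mathbf T}(V))\cup\{V\}$. Both $\mathbf N$ and $\mathbf N\setminus V$ are ancestral in $\mathcal G^s[\mathbf T]$. By Lemma B.1(d) and the induction hypothesis, the fraction in (3) equals $\Psi_{\mathbf N\setminus V}/\Psi_{\mathbf N}$. It remains to prove

$$\Psi_{\mathbf T\setminus V}/\Psi_{\mathbf T}=\Psi_{\mathbf N\setminus V}/\Psi_{\mathbf N}.\tag{6}$$

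Let $\mathbf F$ be the c-component of $V$ in $\mathcal G^s[\mathbf T\cup\mathbf O\cup\mathbf B_j]$. Removability gives $\mathbf F\subseteq\mathbf N\cup\mathbf O\cup\mathbf B_j$. For $\mathbf J\in\{\mathbf T,\mathbf N\}$, put $\mathbf F_{\mathbf J}=(\mathbf J\cup\mathbf O\cup\mathbf B_j)\setminus\mathbf F$. By Lemma B.1(b),

$$Q[\mathbf J\cup\mathbf O\cup\mathbf B_j]=Q[\mathbf F]\,Q[\mathbf F_{\mathbf J}],\qquad
Q[(\mathbf J\setminus V)\cup\mathbf O\cup\mathbf B_j]=Q[\mathbf F\setminus V]\,Q[\mathbf F_{\mathbf J}].$$

The block $\mathbf B_j$ is connected by bidirected edges, so it lies entirely in $\mathbf F$ or entirely in $\mathbf F_{\mathbf J}$. It has no child in $\mathbf H\cup\mathbf O$, so the factors that do not contain it do not depend on its value. Equation (5) now gives

$$\frac{\Psi_{\mathbf J\setminus V}}{\Psi_{\mathbf J}}=
\begin{cases}\dfrac{\sum_{\mathbf B_j}\rho\,Q[\mathbf F\setminus V]}{\sum_{\mathbf B_j}\rho\,Q[\mathbf F]}&\text{if }\mathbf B_j\subseteq\mathbf F,\\[3mm]
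Q[\mathbf F\setminus V]/Q[\mathbf F]&\text{otherwise.}\end{cases}$$

Neither expression depends on $\mathbf J$. This proves (6) and completes the induction.

No bidirected edge joins $\mathbf Z$ to $\mathbf C\cup\mathbf O$. Hence (5) and (4) give

$$\Phi(p)=\Psi_{\mathbf C}=\frac{Q[\mathbf C\cup\mathbf O]}{Q[\mathbf O]}\sum_{\mathbf B_j}p_j=Q^s[\mathbf C].$$

Thus $\Phi$ is constant when any one block of $q$ varies. All its partial derivatives therefore vanish at $q$. ∎

### Proofs of Lemma 4.5 and Theorem 5.1

The polytope $\Delta$ has dimension $r\le\kappa$. Computing $\Phi_{\mathbf H}$ takes at most $m\kappa$ multiplications. Each deletion takes at most $\kappa$ multiplications and $\kappa$ divisions, and all divisors are positive. Hence $s\le(m+2|\mathbf H|)\kappa\le2n\kappa$. Lemma B.2 gives at most $2^{\kappa+4n\kappa}\le2^{5n\kappa}$ stationary values, which proves Lemma 4.5.

Now fix $P$. All SCMs with $P^s(\mathbf V)=P$ have the same arrays $Q^s[\mathbf H_i]$, and hence the same lists $\mathcal L_i$ in Algorithm 1. By Lemma 4.4, each of these SCMs has $Q^s[\mathbf D_i]\in\mathcal L_i$. Since $k\le n$, equation (2) leaves at most $\prod_i|\mathcal L_i|\le2^{5n^2\kappa}$ effects. ∎

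### Proof of Theorem 5.2

We follow Yomdin's approach to near-critical values [Yom83], using two standard facts [vdD98].

- From a semi-algebraic family of non-empty sets, one can choose a point of each set semi-algebraically.
- In a semi-algebraic family of curves, each domain splits into a uniformly bounded number of points and open intervals. On each interval, every coordinate is $C^1$ and monotone.

Consider one entry of one array $Q^s[\mathbf D_i]$. If $\mathbf H_i=\mathbf D_i$, it is a Lipschitz function of $P$ on $\{P\ge b\}$.

Otherwise, let $\varphi(P,p)$ be the corresponding entry of $\Phi$, computed from the table $P$ by Theorem 3.1 and (3). All divisors are positive on the compact convex set $\{P\ge b\}\times\overline\Delta$. So $\varphi$ and $\nabla_p\varphi$ are $c_1$-Lipschitz in $P$ there, for some $c_1$.

By Lemma 4.4, the true entry is $\varphi(P^s,q)$, and $\nabla_p\varphi(P^s,q)=0$. The true entry is therefore within $c_1\delta$ of the set

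$$J=\{\varphi(\hat P,p):p\in\overline\Delta,\ \|\nabla_p\varphi(\hat P,p)\|_\infty\le c_1\delta\}.$$

For each $t\in J$, choose a witness $p=\gamma(t)$, semi-algebraically in $(t,\hat P,\delta)$. Split $J$ as in the second fact. On each interval, differentiating $\varphi(\hat P,\gamma(t))=t$ gives $1\le c_1\delta\|\gamma'(t)\|_1$. The curve has at most $\kappa$ coordinates, each monotone with values in $[0,1]$. Integration shows that the interval has length at most $c_1\kappa\delta$.

So each true entry is within $O(\delta)$ of one of a bounded number of values in $[0,1]$, which depend only on $\hat P$ and $\delta$. Substitute all combinations of these values into (2), with $\hat P$ in place of $P^s$. There are at most $n\kappa$ entries, and (2) is Lipschitz in them and in $P\ge b$. This gives the required list. ∎

### Proof of the claim in Example 1

The distribution is $P_f$, with $K=2$ and $f=\frac12+\frac h{40}$, where $h=z_1+z_2+z_3-4z_1z_2z_3$.

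Let $u_j$ be the population mean of $Z_j$ in a compatible SCM. Lemma B.3 forces $4u_iu_j=1$ for all $i\ne j$. Hence $u_1=u_2=u_3=\sigma/2$ for a sign $\sigma$, and the effect is $\frac12+\frac\sigma{40}$.

Conversely, fix $\sigma$. Put $q_j(-\sigma)=1/4$. Let $\mu_{j,-\sigma}$ be the point mass at $(0,0)$, and let $\mu_{j,\sigma}$ be uniform on the other three points. Condition 1 of Lemma B.4 holds.

Let $g=\frac12+\frac\sigma{40}g_0$, where $g_0(\Gamma)$ is $1,-17,19,1$ when $\Gamma$ has $0,1,2,3$ non-zero coordinates, respectively. Then $0<g<1$. Counting gives the following table.

| Number of $j$ with $z_j=\sigma$ | Distribution of the number of non-zero coordinates of $\Gamma$ | $\mathbb E\,g_0(\Gamma)$ | $\sigma h(z)$ |
|---|---|---|---|
| 0 | $(1,0,0,0)$ | $1$ | $1$ |
| 1 | $(0,2,1,0)/3$ | $-5$ | $-5$ |
| 2 | $(1,2,4,2)/9$ | $5$ | $5$ |
| 3 | $(4,12,9,2)/27$ | $-1$ | $-1$ |

So condition 2 holds. The uniform average of $g_0$ is $(1-51+57+1)/8=1$. Lemma B.4 gives an SCM $\mathcal M_\sigma$ with effect $\frac12+\frac\sigma{40}$. Taking $c_0=1/64$ gives $P(S=1)=1/8$ for both signs. ∎

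### Proof of Theorem 6.1

Finiteness follows from Theorem 5.1 and Example 3. The set is non-empty because the distribution comes from an SCM.

Conversely, let $\Theta=\{\theta_1,\dots,\theta_t\}$ and $[t]=\{1,\dots,t\}$. Put

$$\Omega_1=\Omega_2=[t],\qquad\Omega_3=[t]\cup\{0\}\cup\{(a,b)\in[t]^2:a\ne b\}.$$

Define

$$F(\omega)=\begin{cases}\theta_a&\text{if at least two coordinates of }\omega\text{ equal }a\in[t],\\ 3/4&\text{if }\omega_3=(\omega_1,\omega_2),\\ 1/2&\text{otherwise.}\end{cases}$$

The first two cases are disjoint. For a small $\varepsilon>0$, chosen below, put

$$\pi_{j,\omega}(z)=(1-\varepsilon)\mathbb 1[z=\omega]+\frac\varepsilon{|\Omega_j|},\qquad
\tau_j(z,\omega)=\frac{\mathbb 1[z=\omega]-\varepsilon/|\Omega_j|}{1-\varepsilon}.$$

Each $\pi_{j,\omega}$ is a positive distribution, each row of $\tau_j$ sums to one, and

$$\sum_z\pi_{j,\omega}(z)\,\tau_j(z,\omega')=\mathbb 1[\omega=\omega'].\tag{7}$$

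Let $f(z)=\sum_\omega F(\omega)\prod_j\tau_j(z_j,\omega_j)$. It takes values in $(0,1)$ for small $\varepsilon$. We show that the values compatible with $P_f$ are exactly those in $\Theta$.

**No other value occurs.** The extra states of $Z_3$ impose equations on $q_1$ and $q_2$, as a player's indifference conditions do in [Dat03].

Take a compatible SCM with effect $\theta$. Put $v_j(\omega)=\sum_zq_j(z)\tau_j(z,\omega)$, a real vector whose entries sum to one. Apply Lemma B.3 with $p_3=\pi_{3,\omega}$. By (7),

$$\theta=\sum_{a,b}v_1(a)v_2(b)F(a,b,\omega)\qquad\text{for all }\omega\in\Omega_3 .$$

Subtracting the equation for $\omega=0$ from the one for $\omega=(a,b)$ gives $v_1(a)v_2(b)=0$ whenever $a\ne b$.

Pick $a$ with $v_1(a)\ne0$. Then $v_2$ is the unit vector at $a$, and consequently so is $v_1$. Hence $\theta=\theta_a$.

**Every value occurs.** Fix $a\in[t]$, and let $d=|\Omega_3|$ and $K>d^2$. Label the elements $\omega$ of each $\Omega_j$ by distinct integers $\langle\omega\rangle\in\{0,\dots,d-1\}$.

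Define distributions $\nu_{j,\omega}$ of $E_j$ as follows. The distribution $\nu_{j,a}$ is uniform. For $\omega\ne a$, with probability $1/K$ the pair $E_j$ is uniform, and otherwise

$$E_{jl}=\langle\omega\rangle\ \text{ for }l>j,\qquad E_{jl}=d\langle\omega\rangle\ \text{ for }l<j.$$

All these distributions have full support. For a triple $\omega$, write $\Pr_\omega$ and $\mathbb E_\omega$ when the $E_j\sim\nu_{j,\omega_j}$ are independent.

Let $\Omega^*$ consist of $(a,a,a)$ and the triples with at most one coordinate equal to $a$. For $\omega\in\Omega^*$, let $\mathcal A_\omega$ be the set of $\Gamma$ such that, for every $i<j$,

- $\Gamma_{ij}=\langle\omega_i\rangle+d\langle\omega_j\rangle$ if $\omega_i\ne a$ and $\omega_j\ne a$;
- $\Gamma_{ij}\notin\{0,\dots,d^2-1\}$ otherwise.

These sets are pairwise disjoint. Indeed, the positions of the coordinates of $\Gamma$ below $d^2$ reveal which $\omega_j$ equal $a$, and their base-$d$ digits reveal the other $\omega_j$.

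A union bound gives $\Pr_\omega(\Gamma\in\mathcal A_\omega)\ge1-3(1+d^2)/K$. So the matrix

$$\Pi(\omega,\omega')=\Pr\nolimits_\omega(\Gamma\in\mathcal A_{\omega'}),\qquad\omega,\omega'\in\Omega^*,$$

whose size does not depend on $K$, tends to the identity as $K\to\infty$. For large $K$, it is invertible and $\Pi^{-1}(F|_{\Omega^*})$ has entries in $(0,1)$. Let $g$ equal the $\omega$-entry of this vector on $\mathcal A_\omega$, and zero outside these sets. Then

$$\mathbb E_\omega\,g(\Gamma)=F(\omega)\tag{8}$$

for all $\omega\in\Omega^*$. Taking $\omega=(a,a,a)$ gives $\bar g=\theta_a$.

If $\omega\notin\Omega^*$, two of its coordinates equal $a$. Each $\Gamma_{ij}$ then has a uniform summand that is independent of the other five elements $E_{i'j'}$. So $\Gamma$ is uniform, and both sides of (8) equal $\theta_a$. Thus (8) holds for every triple.

Choose one $K$ that works for all $a$. Then choose $\varepsilon$ so small that $f$ takes values in $(0,1)$ and, for all $a$, $j$, and $z$, the measure

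$$\mu_{j,z}=\sum_\omega\tau_j(z,\omega)\,\nu_{j,\omega}$$

is non-negative. This is possible because the $\nu_{j,\omega}$ have full support and $\tau_j$ tends to the identity. Each $\mu_{j,z}$ has total mass one.

Take $q_j=\pi_{j,a}$. By (7), $\sum_zq_j(z)\mu_{j,z}=\nu_{j,a}$, which is uniform. By (8) and trilinearity, condition 2 of Lemma B.4 also holds. That lemma gives an SCM with distribution $P_f$ and effect $\theta_a$. ∎

### Proof of Theorem 6.2

Add to $\mathcal G^\star$ an observed variable $R\in[t]$, with edges into $Z_1,Z_2,Z_3$, $Y$, and $S$. The new block $\{R\}$ is not attached. So the s-Hedge and its free blocks are unchanged, and Theorem 5.1 applies.

Let $P(R=r)=w_r=2^{r-1}/(2^t-1)$. For $\sigma\in\{\pm1\}^t$, use the mechanisms of the SCM $\mathcal M_{\sigma_r}$ from the proof of Example 1 when $R=r$. This respects the graph, because $\mathcal M_{+1}$ and $\mathcal M_{-1}$ differ only in the mechanisms of the $Z_j$, $Y$, and $S$.

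In every stratum, $P(S=1\mid R=r)=1/8$. So for every $\sigma$, the sub-population distribution is the product of $w$ and the distribution of Example 1. The effect is

$$P^s_{\mathbf 0}(Y=1)=\frac12+\frac1{40}\sum_rw_r\sigma_r .$$

These $2^t$ numbers are distinct, which proves the first part.

For the second part, take $t=2^{n-13}$. Replace $R$ by $n-13$ binary variables that form a complete DAG, each with the same five children as $R$. They can have any joint distribution, and each is an unattached block. ∎

If instead $R$ ranges over the positive integers with $w_r=2^{-r}$, the same effects fill $[19/40,21/40]$, as claimed in Remark 6.3.

### Proof of Proposition 6.4

We add a continuous parameter to the parity construction of [SP06], using perturbations of the uniform distribution as in [Eva18].

Let $\mathcal G$ be the ADMG. In this proof, $\mathbf D$ is the set of ancestors of $\mathbf Y$ in $\mathcal G[\mathbf V\setminus\mathbf X]$. By the Hedge criterion ([SP06, HV06], as stated in [AMKG24, Theorem 3.4]), some c-component $\mathbf C$ of $\mathcal G[\mathbf D]$ has a Hedge $\mathbf H$. That is, $\mathbf H\supsetneq\mathbf C$ is connected by bidirected edges, and each of its vertices is an ancestor of $\mathbf C$ in $\mathcal G[\mathbf H]$. The set $\mathbf H$ meets $\mathbf X$. Otherwise it would lie in $\mathbf D$, and $\mathbf C$ would not be a c-component of $\mathcal G[\mathbf D]$.

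Each variable $V$ will be a pair of signs $(\alpha_V,\beta_V)$. Choose bidirected spanning trees of $\mathbf H$ and of $\mathbf C$, and put independent uniform signs on their edges, separately for the two trees. Let $u_V$ and $u'_V$ be the products of the signs at $V$ in the two trees.

Each vertex of $\mathbf H\setminus\mathbf C$ chooses one child in $\mathbf H$. Let $\phi_V$ be the product of $\alpha$ over the vertices that chose $V$.

For $|\varepsilon|\le2^{-|\mathbf H|}$, choose $a_V,b_V\in[-\frac12,\frac12]$ with $\prod_{\mathbf H}a_V=\varepsilon$ and $\prod_{\mathbf C}b_V=-\varepsilon$. Take $a_V=0$ outside $\mathbf H$ and $b_V=0$ outside $\mathbf C$. Draw $\alpha_V$ with conditional probability

$$\tfrac12\big(1+a_V\alpha_V\phi_Vu_V+b_V\alpha_Vu'_V\big).$$

Multiply these factors and expand. A term takes the second summand on a set $\mathbf I\subseteq\mathbf H$ and the third on a disjoint set $\mathbf J\subseteq\mathbf C$. Its average over the edge signs vanishes unless $\mathbf I\in\{\varnothing,\mathbf H\}$ and $\mathbf J\in\{\varnothing,\mathbf C\}$.

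Since $\prod_{\mathbf H}\alpha_V\phi_V=\prod_{\mathbf C}\alpha_V$, the two non-constant terms cancel. So $\alpha$ is uniform for every $\varepsilon$. After an intervention on $\mathbf X$, the term with $\mathbf I=\mathbf H$ is absent, and $\prod_{\mathbf C}\alpha_V$ has mean $-\varepsilon$.

It remains to carry this parity to $\mathbf Y$. Each vertex of $\mathbf D\setminus\mathbf Y$ now chooses one child in $\mathbf D$. Let $\xi_V$ be independent signs with mean $1/2$. Define $\beta_V$ as the product of $\xi_V$, the signs $\beta$ of the vertices that now chose $V$, and, if $V\in\mathbf C$, the sign $\alpha_V$.

The observational distribution of $(\alpha,\beta)$ is positive and does not depend on $\varepsilon$. After an intervention on $\mathbf X$,

$$\prod_{\mathbf Y}\beta_V=\prod_{\mathbf D}\xi_V\prod_{\mathbf C}\alpha_V$$

has mean $-2^{-|\mathbf D|}\varepsilon$, which ranges over an interval. ∎
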